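\documentclass[10pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Jac}{Jac}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbX}{\mathbb{X}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cv}{\mathsf{c}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\intv}[2]{\llbracket #1,#2\rrbracket}

\title{On convergence rates of subgradient descent on stratified functions:\\ a short proof}
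\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence rate obtained by Chzhen and Schechtman for the constant step size subgradient method on stratified functions. Their theorem attaches a nearby stratum to each iterate, and the main difficulty is to do so without paying too much for changes of stratum. The original proof uses two nested conical neighbourhoods per stratum and a selection algorithm that runs dimension by dimension. We replace this construction by one rule: \emph{i)} label each iterate by a nearby stratum of least dimension; \emph{ii)} keep the current label until its last occurrence in a time window of prescribed length. The number of switches is then bounded by counting windows. The geometric estimates are needed only on balls, where they follow from elementary calculus. We recover the theorem for all exponents and all numbers of iterations, with leading constant $2$. If the strata have $R+1$ distinct dimensions and one stratum is open, the same argument improves the rate after $K$ iterations to $K^{-2/(3R+3)}$.
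\end{abstract}

\noindent\textbf{Keywords.} Subgradient method, stratification, convergence rate, semialgebraic functions.

\section{Introduction}

This work concerns the finite-time behaviour of the subgradient method. For a locally Lipschitz function $f:\bbR^d\to\bbR$ and a step size $\gamma>0$, the method generates the sequence
\begin{equation}\label{eq:method}
x_{k+1}=x_k-\gamma v_k\,,\qquad v_k\in\partial f(x_k)\,,
\end{equation}
where $\partial f$ is the Clarke subdifferential.

Without smoothness, a step of \eqref{eq:method} may increase $f$, however small $\gamma$ is. For weakly convex functions, rates are obtained by working with the Moreau envelope instead \cite{DD}. For general semialgebraic functions, the guarantees were until recently asymptotic \cite{DDKL}.

Chzhen and Schechtman \cite{CS} obtained the first rates in this setting. They partition the domain into smooth manifolds, called strata, and show that near a stratum $\cX$ the method approximately decreases $f\circ\pi_\cX$, where $\pi_\cX$ is the nearest-point projection. As the trajectory moves, the stratum has to be changed, and each change makes this Lyapunov function jump. Most of their proof is devoted to choosing the strata so that the sum of the jumps is small.

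We give a simpler proof of their main result, \cite[Theorem~2]{CS}. There are three contributions.
\begin{itemize}
\item We select the strata in a single pass through the trajectory. The rule uses a window of \emph{time} where the original uses an outer neighbourhood in \emph{space}. Two blocks of iterations assigned to the same stratum then start more than one window apart, which bounds the number of switches.
\item We prove the descent inequality on small balls. There, the Jacobian of $\pi_\cX$ is close to one fixed orthogonal projection, and the mean value theorem suffices. The regularity of $\pi_\cX$ comes from a single identity, Equation~\eqref{eq:identity}.
\item If some stratum is open, the proof covers a wider range of exponents and gives a better rate.
\end{itemize}

The strategy of following the iterates through their projections onto successive strata is not ours. It comes from Lai and Song \cite{LS} and from \cite{CS}, and Section~\ref{sec:discussion} says in detail what we borrow. No result of either paper is used in the proofs.

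After fixing notation, we state the theorem in Section~\ref{sec:main} and prove it in Section~\ref{sec:proof}. Section~\ref{sec:extension} gives the improved rate. Section~\ref{sec:remaining} contains the proof of the lemma on projections.

\subsection{Notation}

We write $\norm{\cdot}$ for the Euclidean and operator norms, $B(x,s)$ for the open ball, and $\intv{a}{b}$ for $\{a,\dots,b\}$. When $x$ has a unique nearest point in a set $\cX$, this point is denoted by $\pi_\cX(x)$. An integer $p\ge2$ is fixed throughout.

\paragraph{Submanifolds.}
Let $\cX\subset\bbR^d$ be an embedded $C^p$ submanifold and $y\in\cX$. We denote by $P_y$ the orthogonal projection onto the tangent space $\cT_y\cX$. If $f_{|\cX}$ is $C^p$, then $\nabla_\cX f(y)\in\cT_y\cX$ is its Riemannian gradient.

\paragraph{Stratifications.}
A $C^p$ stratification $\bbX$ of $\cK\subset\bbR^d$ is a finite partition of $\cK$ into connected $C^p$ submanifolds, such that a stratum which meets the closure of another one is contained in that closure. Let $j_0<\dots<j_R$ be the dimensions that occur. We call $R$ the \emph{rank} of $\bbX$, and we set $\rank(\cX)=r$ when $\dim\cX=j_r$. For $\cX\in\bbX$, define
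\[
\rho_\cX(x)=\min\Big(\{1\}\cup\{\dist(x,\cY):\cY\in\bbX,\ \dim\cY<\dim\cX\}\Big)
\qquad\text{and}\qquad g_\cX=f\circ\pi_\cX\,.
\]
The function $\rho_\cX$ is $1$-Lipschitz. It is written $\overline{\dist}(\cdot,\mathsf{X}_{\dim(\cX)-1})$ in \cite{CS}.

\section{Assumptions and summary of the main result}\label{sec:main}

From now on $f:\bbR^d\to\bbR$ is locally Lipschitz, $\cK\subset\bbR^d$ is closed, and $\bbX$ is a $C^p$ stratification of $\cK$ of rank $R\ge1$. We work under the two assumptions of \cite{CS}.

\begin{assumption}\label{ass:lip}
For some $G\ge1$, the restriction $f_{|\cK}$ is $G$-Lipschitz, and $\norm{v}\le G$ whenever $x\in\cK$ and $v\in\partial f(x)$.
\end{assumption}

\begin{assumption}\label{ass:strat}
There are $L_0,L_1,L_2\ge1$ such that every $\cX\in\bbX$ has the following properties.
\begin{enumerate}[label=(\roman*)]
\item The function $f_{|\cX}$ is $C^p$.
\item\label{it:metric} Any $y,y'\in\cX$ are joined by a $C^1$ curve in $\cX$ of length at most $L_0\norm{y-y'}$.
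\item\label{it:tangent} For $y,y'\in\cX$ with $\rho_\cX(y)>0$,
\[
\norm{P_y-P_{y'}}\le L_1\frac{\norm{y-y'}}{\rho_\cX(y)}\,.
\]
\item\label{it:formula} For $x\in\cK$, $v\in\partial f(x)$ and $y\in\cX$ with $\rho_\cX(y)>0$,
\[
\norm{P_yv-\nabla_\cX f(y)}\le L_2\frac{\norm{x-y}}{\rho_\cX(y)}\,.
\]
\end{enumerate}
\end{assumption}

We have made two conventions of \cite{CS} explicit. The bound $\norm v\le G$ is part of the meaning of $G$ there (see \cite[Table~2]{CS}). Closedness of $\cK$ is used there tacitly, for the existence of nearest points, and the theorem needs it to make sense.\footnote{Take $f(x)=x$ and $\cK=(0,2)$ cut at the point $1$. For small $\gamma$, the only stratum near $x_1=\gamma/2$ is $(0,1)$, and $x_2=-\gamma/2$ has no nearest point in it.}

By \cite[Theorem~1]{CS}, such a stratification exists when $f$ and $\cK$ are semialgebraic and $\cK$ is compact. That statement supplies examples. It plays no role in the proof of the rate, and we do not revisit it.

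\subsection{Main result}

The following is \cite[Theorem~2]{CS}, with the unspecified constant of that statement equal to $2$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:lip} and~\ref{ass:strat} hold, and let $0<\alpha<\beta<1/(R+1)$. There is $\gamma_0>0$ with the following property. Let $\gamma\in(0,\gamma_0)$ and $K\ge1$, and let $x_1,\dots,x_{K+1}$ satisfy \eqref{eq:method} with $x_1,\dots,x_K\in\cK$. Then there are strata $\Psi_1,\dots,\Psi_K\in\bbX$ such that $g_{\Psi_k}$ is defined and differentiable near $x_k$ and $x_{k+1}$,
\[
\dist(x_k,\Psi_k)\le\gamma^{\alpha+\rank(\Psi_k)\beta}\qquad\text{for all }k\in\intv1K\,,
\]
and
\[
\frac1K\sum_{k=1}^K\norm{\nabla g_{\Psi_k}(x_k)}^2\le2\left(\frac{g_{\Psi_1}(x_1)-g_{\Psi_K}(x_{K+1})}{\gamma K}+\gamma^{\beta-\alpha}+\gamma^{2\alpha}\right).
\]
\end{theorem}

\subsection{Discussion and related works}\label{sec:discussion}

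\paragraph{On the ideas taken from earlier work.}
Assumption~\ref{ass:strat}\ref{it:formula} is a quantitative form of the projection formula of Bolte, Daniilidis, Lewis and Shiota \cite{BDLS}. Local versions were used in \cite{BHS,DDJ} to compare the projected iterates with a Riemannian gradient descent. Lai and Song \cite{LS} obtained a global version and followed the trajectory across several strata, in order to bound its diameter.

From \cite{CS} we keep the form of the descent inequality, the geometric sequence of scales indexed by the rank, and the splitting of the bound into three terms. We also keep their principle that switches should be rare and should take place very close to the strata involved. Their algorithm already ends a block at a last visit to a thin neighbourhood. Jumping to the last occurrence of a state is also the familiar device of loop erasure \cite{Lawler}.

\paragraph{On the selection of strata.}
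To our knowledge, the proof in \cite{CS} is the only earlier proof of Theorem~\ref{thm:main}. It shows that switches are rare by arranging that the trajectory crosses the region between an inner and an outer cone before a switch is repeated. This requires a study of the cones, separate notions of left and right switch, and an algorithm with two subroutines. The algorithm treats one dimension at a time, with special cases at the ends of the intervals left by lower dimensions \cite[Sections~3.2--3.4]{CS}.

Sections~\ref{sec:labels} and~\ref{sec:selection} below replace all of this. We never ask where the trajectory goes between two switches. We also allow a block to contain iterates whose labels have lower dimension than its own. Consequently no dimension has to be processed before another, and no induction is needed.

\paragraph{On the regularity of projections.}
In \cite[Section~5.1]{CS}, the projection is studied through radii of curvature and the shape operator, using results from \cite{Federer,DH,LeSt}. Section~\ref{sec:remaining} proves directly the little that we need. The facts themselves are classical. The Lipschitz estimate is in the spirit of Federer's theory of positive reach \cite[Section~4]{Federer}, and the expression for the Jacobian is a form of \cite[Theorem~C]{LeSt}. The preliminary inequality \eqref{eq:chord} is obtained as in \cite{CS}.

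\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

The argument has three steps.
\begin{enumerate}
\item On a ball that meets $\cX$ and is small compared with its distance to the strata of lower dimension, the method approximately decreases $g_\cX$ (Section~\ref{sec:consequences}).
\item Each iterate is the centre of such a ball for some stratum, which we call its label. Since steps are short, the label can be used during a window of known length (Section~\ref{sec:labels}).
\item We cut $\intv1K$ into blocks that begin and end with the same label, and we count the blocks (Section~\ref{sec:selection}).
\end{enumerate}
We use the constants
\[
L=2\max\{L_0^2L_1,\,L_2\}\,,\qquad\varepsilon_0=\frac1{16L}\,,\qquad M=4800\,G^2L^2\,.
\]

\subsection{Consequences of the assumptions}\label{sec:consequences}

\begin{definition}[Adapted ball]
Let $0<\varepsilon\le\varepsilon_0$. A ball $B(\bar x,\varepsilon\rho)$ is \emph{$\varepsilon$-adapted} to $\cX\in\bbX$ if it meets $\cX$ and $0<\rho\le\rho_\cX(\bar x)$.
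\end{definition}

On an adapted ball, the Jacobian of the projection and the Riemannian gradient are nearly constant. This is the content of the next lemma, which is proved in Section~\ref{sec:remaining}.

\begin{lemma}[Projection on an adapted ball]\label{lem:projection}
Let $B$ be $\varepsilon$-adapted to $\cX$. Then $\pi_\cX$ is well defined and differentiable on $B$. Moreover, if $x\in B\cap\cK$, $v\in\partial f(x)$ and $P=P_{\pi_\cX(x)}$, then for all $z\in B$,
\[
\norm{\Jac\pi_\cX(z)-P}\le10L\varepsilon\qquad\text{and}\qquad\norm{\nabla_\cX f(\pi_\cX(z))-Pv}\le10GL\varepsilon\,.
\]
\end{lemma}

\begin{lemma}[Descent on an adapted ball]\label{lem:descent}
Let $B$ be $\varepsilon$-adapted to $\cX$. Then $g_\cX$ is differentiable on $B$. If $x\in B\cap\cK$, $v\in\partial f(x)$ and $x^+=x-\gamma v\in B$, then
\[
\frac\gamma2\norm{\nabla g_\cX(x)}^2\le g_\cX(x)-g_\cX(x^+)+M\gamma\varepsilon^2\,.
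\]
\end{lemma}

\begin{proof}
For $z\in B$, write $J_z=\Jac\pi_\cX(z)$ and $w_z=\nabla_\cX f(\pi_\cX(z))$. The chain rule gives $\nabla g_\cX(z)=J_z^\top w_z$. Put $\eta=10GL\varepsilon$ and $u=\nabla g_\cX(x)$. By Lemma~\ref{lem:projection}, both $w_z$ and $J_zv$ are within $\eta$ of $Pv$. Since $\norm{J_x}\le2$, we also have
\[
\norm{u-Pv}=\norm{J_x^\top(w_x-Pv)+(J_x-P)^\top Pv}\le3\eta\,.
\]
Hence $w_z$ and $J_zv$ are within $4\eta$ of $u$. By the mean value theorem, for some $z\in[x,x^+]\subset B$,
\[
\frac{g_\cX(x)-g_\cX(x^+)}\gamma=\scal{w_z}{J_zv}\ge\norm u^2-8\eta\norm u-16\eta^2\ge\frac12\norm u^2-48\eta^2\,.
\]
Finally, $48\eta^2=M\varepsilon^2$.
\end{proof}

\subsection{Labels and time windows}\label{sec:labels}

Fix $\varepsilon,\delta,\gamma>0$ such that
\begin{equation}\label{eq:parameters}
4\delta\le\varepsilon\le\varepsilon_0\qquad\text{and}\qquad G\gamma\le\delta^{R+1}\,.
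\end{equation}
In the end, $\varepsilon$ and $\delta$ will be constant multiples of $\gamma^\alpha$ and $\gamma^\beta$. Fix also a trajectory $x_1,\dots,x_{K+1}$ of \eqref{eq:method} with $x_1,\dots,x_K\in\cK$. Each of its steps has length at most $G\gamma$.

\begin{definition}[Label and window]\label{def:label}
For $i\in\intv1K$, the \emph{label} $\sigma_i$ is a stratum of least rank among those $\cX\in\bbX$ that satisfy
\[
\dist(x_i,\cX)\le\delta^{\rank(\cX)+1}\,,
\]
with ties broken arbitrarily. The \emph{window} of a stratum $\cX$ is the real number
\[
n(\cX)=\frac{\varepsilon\,\delta^{\rank(\cX)}}{2G\gamma}\,.
\]
\end{definition}

Labels exist because the stratum containing $x_i$ satisfies the inequality.

\begin{lemma}[A label can be used throughout its window]\label{lem:window}
Let $i,k\in\intv1K$ and $\cX=\sigma_i$. If $|k-i|\le n(\cX)$, then $x_k$ and $x_{k+1}$ lie in a ball that is $\varepsilon$-adapted to $\cX$, and
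\begin{equation}\label{eq:usable}
\dist(x_k,\cX)\le\varepsilon\delta^{\rank(\cX)}\,,\qquad
\frac\gamma2\norm{\nabla g_\cX(x_k)}^2\le g_\cX(x_k)-g_\cX(x_{k+1})+M\gamma\varepsilon^2\,.
\end{equation}
\end{lemma}

\begin{proof}
Let $r=\rank(\cX)$ and $s=\varepsilon\delta^r$. By minimality of $r$, every stratum of rank $q<r$ is at distance more than $\delta^{q+1}\ge\delta^r$ from $x_i$. Thus $\rho_\cX(x_i)\ge\delta^r$. Also $\dist(x_i,\cX)\le\delta^{r+1}\le s/4$, so $B(x_i,s)$ is $\varepsilon$-adapted to $\cX$.

Now $\norm{x_k-x_i}\le G\gamma\,n(\cX)=s/2$ and $\norm{x_{k+1}-x_k}\le G\gamma\le s/4$. Hence $\dist(x_k,\cX)\le s$, both $x_k$ and $x_{k+1}$ lie in $B(x_i,s)$, and Lemma~\ref{lem:descent} applies.
\end{proof}

\subsection{Strata selection}\label{sec:selection}

\begin{proposition}\label{prop:rate}
Under \eqref{eq:parameters}, there are $\Psi_1,\dots,\Psi_K\in\bbX$ such that $g_{\Psi_k}$ is defined and differentiable near $x_k$ and $x_{k+1}$, $\dist(x_k,\Psi_k)\le\varepsilon\delta^{\rank(\Psi_k)}$, and
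\[
\frac1{2K}\sum_{k=1}^K\norm{\nabla g_{\Psi_k}(x_k)}^2\le\frac{g_{\Psi_1}(x_1)-g_{\Psi_K}(x_{K+1})}{\gamma K}+12G^2|\bbX|\,\frac\delta\varepsilon+M\varepsilon^2\,.
\]
\end{proposition}

\begin{proof}
Each $\Psi_k$ will be a label $\sigma_i$ with $|k-i|\le n(\sigma_i)$. Lemma~\ref{lem:window} then gives the first two claims, and summing \eqref{eq:usable} yields
\[
\frac\gamma2\sum_{k=1}^K\norm{\nabla g_{\Psi_k}(x_k)}^2\le g_{\Psi_1}(x_1)-g_{\Psi_K}(x_{K+1})+S+MK\gamma\varepsilon^2\,,
\qquad S=\sum_{k=2}^K\big(g_{\Psi_k}(x_k)-g_{\Psi_{k-1}}(x_k)\big)\,.
\]
It remains to achieve $S\le12G^2|\bbX|K\gamma\delta/\varepsilon$. If $n(\sigma_i)\ge K$ for some $i$, we take $\Psi_k=\sigma_i$ for all $k$, and then $S=0$. So assume that $n(\sigma_i)<K$ for all $i$.

\paragraph{The rule.}
Start with $a=1$, and let
\[
\boxed{\,b=\max\big\{k\in\intv aK\,:\,k\le a+n(\sigma_a)\ \text{ and }\ \sigma_k=\sigma_a\big\}\,.}
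\]
The set contains $a$, so $b$ is well defined. Call $\intv ab$ a \emph{block} with label $\sigma_a$, and set $\Psi_k=\sigma_a$ for $k\in\intv ab$. If $b<K$, repeat with $b+1$ in place of $a$.

\paragraph{Number of blocks.}
Let $\intv ab$ be a block with label $\cX$, and suppose that a later block with label $\cX$ starts at $a'$. Then $a'>b$ and $\sigma_{a'}=\cX$, so the maximality of $b$ forces $a'>a+n(\cX)$. The number of blocks with label $\cX$ is therefore at most
\begin{equation}\label{eq:count}
1+\frac K{n(\cX)}\le\frac{2K}{n(\cX)}=\frac{4GK\gamma}{\varepsilon\,\delta^{\rank(\cX)}}\,.
\end{equation}

\paragraph{Cost of a block.}
The $k$-th term of $S$ vanishes unless a block starts at $k$. In that case, since $f$ is $G$-Lipschitz on $\cK$, the term is at most
\[
G\norm{\pi_{\Psi_k}(x_k)-\pi_{\Psi_{k-1}}(x_k)}\le G\dist(x_k,\Psi_k)+G\dist(x_k,\Psi_{k-1})\,.
\]
Charge the first summand to the block starting at $k$, and the second to the block ending at $k-1$. A block $\intv ab$ with label $\cX$ of rank $r$ satisfies $\sigma_a=\sigma_b=\cX$, so
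\begin{equation}\label{eq:ends}
\dist(x_a,\cX)\le\delta^{r+1}\qquad\text{and}\qquad\dist(x_{b+1},\cX)\le\delta^{r+1}+G\gamma\le2\delta^{r+1}\,.
\end{equation}
It is thus charged at most $3G\delta^{r+1}$. By \eqref{eq:count}, the blocks with label $\cX$ are charged at most $12G^2K\gamma\delta/\varepsilon$ in total. Summing over $\cX\in\bbX$ gives the required bound on $S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set
\[
\kappa=\min\Big\{\varepsilon_0,\ \frac1{\sqrt M},\ \frac1{12G^2|\bbX|}\Big\}\qquad\text{and}\qquad
\gamma_0=\Big(\frac{\kappa^{2R+2}}G\Big)^{\frac1{1-(R+1)\beta}}<1\,.
\]
For $\gamma<\gamma_0$, the numbers $\varepsilon=\kappa\gamma^\alpha$ and $\delta=\kappa^2\gamma^\beta$ satisfy \eqref{eq:parameters}. They also satisfy $\varepsilon\delta^r\le\gamma^{\alpha+r\beta}$ for all $r\ge0$, as well as $12G^2|\bbX|\delta/\varepsilon\le\gamma^{\beta-\alpha}$ and $M\varepsilon^2\le\gamma^{2\alpha}$. The theorem now follows from Proposition~\ref{prop:rate}.
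\end{proof}

\section{Extension: a wider range of exponents}\label{sec:extension}

The rate stated in \cite[Corollary~2.4]{CS} is $K^{-2/(3R+8)}$. Optimizing $\alpha$, $\beta$ and $\gamma$ in Theorem~\ref{thm:main} gives any exponent below $2/(3R+5)$. One can do better when some stratum is open, which is the case as soon as $\cK$ has non-empty interior.

\begin{corollary}
Let Assumptions~\ref{ass:lip} and~\ref{ass:strat} hold, and suppose that $\bbX$ has a stratum of dimension $d$.
\begin{enumerate}[label=(\roman*)]
\item Theorem~\ref{thm:main} holds for all $0<\alpha<\beta$ with $\alpha+R\beta<1$.
\item If $f$ is bounded on $\cK$, there are $C,K_0>0$ with the following property. For $K\ge K_0$ and $\gamma=K^{-1+\frac2{3R+3}}$, every trajectory of \eqref{eq:method} with $x_1,\dots,x_K\in\cK$ admits strata $\Psi_1,\dots,\Psi_K$ such that
\[
\frac1K\sum_{k=1}^K\norm{\nabla g_{\Psi_k}(x_k)}^2\le CK^{-\frac2{3R+3}}\qquad\text{and}\qquad\dist(x_k,\Psi_k)\le CK^{-\frac{3\rank(\Psi_k)+1}{3R+3}}\,.
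\]
\end{enumerate}
\end{corollary}

\begin{proof}
We first show that Proposition~\ref{prop:rate} remains true when the condition $G\gamma\le\delta^{R+1}$ is weakened to $4G\gamma\le\varepsilon\delta^R$. The condition was used twice. In Lemma~\ref{lem:window} it gave $G\gamma\le\varepsilon\delta^r/4$, which still holds. In \eqref{eq:ends} it gave $\dist(x_{b+1},\cX)\le2\delta^{r+1}$. For $r<R$ this still holds, because $G\gamma\le\delta^R\le\delta^{r+1}$. For $r=R$ the stratum $\cX$ is open, and $x_{b+1}$ has a nearest point in $\cX$ by Lemmas~\ref{lem:window} and~\ref{lem:projection}. Hence $x_{b+1}\in\cX$, and the distance is zero.

For (i), take $\varepsilon=\kappa\gamma^\alpha$ and $\delta=\kappa^2\gamma^\beta$ as before. The weakened condition holds for small $\gamma$ because $\alpha+R\beta<1$.

For (ii), take $\varepsilon=(4G\gamma)^{1/(3R+1)}$ and $\delta=\varepsilon^3$. Then $\varepsilon\delta^R=4G\gamma$, and $\varepsilon$ is a constant multiple of $K^{-1/(3R+3)}$, so $4\delta\le\varepsilon\le\varepsilon_0$ for large $K$. Each of $1/(\gamma K)$, $\delta/\varepsilon$ and $\varepsilon^2$ is a constant multiple of $K^{-2/(3R+3)}$. To conclude, note that $g_{\Psi_1}(x_1)-g_{\Psi_K}(x_{K+1})\le2\sup_\cK|f|$ and $\varepsilon\delta^r=\varepsilon^{3r+1}$.
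\end{proof}

\section{Remaining proof: Lemma~\ref{lem:projection}}\label{sec:remaining}

We begin with two observations on a stratum $\cX$. First, let $y,y'\in\cX$ with $\rho_\cX(y)>0$, and let $\cv:[0,1]\to\cX$ be a curve from $y$ to $y'$ as in Assumption~\ref{ass:strat}\ref{it:metric}. Since $\dot\cv_t=P_{\cv_t}\dot\cv_t$ and $\norm{\cv_t-y}\le L_0\norm{y'-y}$, Assumption~\ref{ass:strat}\ref{it:tangent} gives
\begin{equation}\label{eq:chord}
\norm{(I-P_y)(y'-y)}=\Big\lVert\int_0^1(P_{\cv_t}-P_y)\dot\cv_t\,\mathrm dt\Big\rVert\le L_0^2L_1\frac{\norm{y'-y}^2}{\rho_\cX(y)}\,.
\end{equation}
Second,
\begin{equation}\label{eq:frontier}
\rho_\cX=0\quad\text{on }\overline\cX\setminus\cX\,.
\end{equation}
This is immediate when the frontier of a stratum consists of strata of lower dimension, as it does for semialgebraic stratifications. The definition used in \cite{CS} does not require that property, so we check \eqref{eq:frontier} in general in Appendix~\ref{app:frontier}.

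Now let $B=B(\bar x,\varepsilon\rho)$ be $\varepsilon$-adapted to $\cX$, and let $U=B(\bar x,3\varepsilon\rho)$. On $U$ we have $\rho_\cX\ge\rho/2$. Hence, for $y,y'\in\cX\cap U$,
\begin{equation}\label{eq:local}
\norm{P_{y'}-P_y}\le\frac L\rho\norm{y'-y}\le6L\varepsilon\qquad\text{and}\qquad\norm{(I-P_y)(y'-y)}\le\frac L\rho\norm{y'-y}^2\,.
\end{equation}

\paragraph{First part: existence and uniqueness.}
Since $B$ meets $\cX$, every $x\in B$ satisfies $\dist(x,\cX)<2\varepsilon\rho$. Its nearest points in $\overline\cX$ therefore lie in $U$, and by \eqref{eq:frontier} they lie in $\cX$.

Let $y$ and $y'$ be nearest points of $x\in B$ and $x'\in B$, and put $h=y'-y$. The optimality conditions $P_y(x-y)=0$ and $P_{y'}(x'-y')=0$ give
\begin{equation}\label{eq:identity}
h-P_y(x'-x)=(I-P_y)h+(P_{y'}-P_y)(x'-y')\,.
\end{equation}
By \eqref{eq:local}, the right-hand side has norm at most
\[
\frac L\rho\big(\norm h+\norm{x'-y'}\big)\norm h\le8L\varepsilon\norm h\le\frac12\norm h\,.
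\]
Thus $\norm h\le2\norm{x'-x}$. Taking $x'=x$ shows that nearest points are unique, so $\pi_\cX$ is well defined and $2$-Lipschitz on $B$.

\paragraph{Second part: differentiability.}
Fix $x\in B$ and $y=\pi_\cX(x)$. Since $\cX$ is $C^2$, the map $y'\mapsto P_{y'}(x-y)$ is $C^1$ on $\cX$. Let $A$ be its differential at $y$, extended by zero on the normal space. By \eqref{eq:local}, $\norm A\le L\norm{x-y}/\rho\le2L\varepsilon\le1/8$.

Let $x'\to x$ in \eqref{eq:identity}. By the first part, both $h$ and $(x'-y')-(x-y)$ are $O(\norm{x'-x})$. In view of \eqref{eq:local}, the right-hand side of \eqref{eq:identity} then equals
\[
(P_{y'}-P_y)(x-y)+O(\norm{x'-x}^2)=Ah+o(\norm{x'-x})\,.
\]
Solving for $h$ shows that $\pi_\cX$ is differentiable at $x$, with
\begin{equation}\label{eq:jacobian}
\Jac\pi_\cX(x)=(I-A)^{-1}P_y\qquad\text{and}\qquad\norm{\Jac\pi_\cX(x)-P_y}\le2\norm A\le4L\varepsilon\,.
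\end{equation}

\paragraph{Third part: the two estimates.}
Let $x,v,P,z$ be as in the lemma, and let $y=\pi_\cX(z)$. By \eqref{eq:jacobian} applied at $z$, and by Assumption~\ref{ass:strat}\ref{it:formula} with $\norm{x-y}\le4\varepsilon\rho$,
\[
\norm{\Jac\pi_\cX(z)-P_y}\le4L\varepsilon\qquad\text{and}\qquad\norm{\nabla_\cX f(y)-P_yv}\le4L\varepsilon\,.
\]
By \eqref{eq:local}, $\norm{P_y-P}\le6L\varepsilon$. Since $\norm v\le G$ and $G\ge1$, both estimates of the lemma follow. \qed

\appendix

\section{The frontier of a stratum}\label{app:frontier}

We prove \eqref{eq:frontier}. Suppose that $z\in\overline\cX\setminus\cX$ and $\rho_\cX(z)>0$. Since $\cK$ is closed, $z$ belongs to a stratum $\cY\ne\cX$. We have $\cY\subset\overline\cX$ by the definition of a stratification, and $\dim\cY\ge\dim\cX$ because $\rho_\cX(z)>0$.

By Assumption~\ref{ass:strat}\ref{it:tangent}, $P_y$ converges as $y\to z$ in $\cX$. Its limit $P$ is the orthogonal projection onto a subspace $E$ of dimension $\dim\cX$. Together with \eqref{eq:chord}, this gives an open ball $V$ around $z$ such that
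\[
\norm{(I-P)(y'-y)}\le\tfrac12\norm{y'-y}
\]
for all $y,y'\in\cX\cap V$, and by continuity for all $y,y'\in\overline\cX\cap V$. Hence $P$ is injective on $\overline\cX\cap V$ and on $\cT_z\cY$.

Since $\dim\cY\ge\dim E$, the map $P:\cT_z\cY\to E$ is an isomorphism. By the inverse function theorem, $P(\cY\cap V)$ is a neighbourhood of $Pz$ in $E$. A point of $\cX$ close enough to $z$ therefore has the same image under $P$ as a point of $\cY\cap V$. As $\cX$ and $\cY$ are disjoint, this contradicts injectivity. \qed

\begin{thebibliography}{99}

\bibitem{BHS} P.~Bianchi, W.~Hachem and S.~Schechtman. Stochastic subgradient descent escapes active strict saddles on weakly convex functions. \emph{Mathematics of Operations Research}, 49, 2024.

\bibitem{BDLS} J.~Bolte, A.~Daniilidis, A.~Lewis and M.~Shiota. Clarke subgradients of stratifiable functions. \emph{SIAM Journal on Optimization}, 18:556--572, 2007.

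\bibitem{CS} E.~Chzhen and S.~Schechtman. On convergence rates of subgradient descent on semialgebraic functions. arXiv:2604.17060, 2026.

\bibitem{DD} D.~Davis and D.~Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. \emph{SIAM Journal on Optimization}, 29:207--239, 2019.

\bibitem{DDJ} D.~Davis, D.~Drusvyatskiy and L.~Jiang. Active manifolds, stratifications, and convergence to local minima in nonsmooth optimization. arXiv:2108.11832.

\bibitem{DDKL} D.~Davis, D.~Drusvyatskiy, S.~Kakade and J.~D.~Lee. Stochastic subgradient method converges on tame functions. \emph{Foundations of Computational Mathematics}, 20:119--154, 2020.

\bibitem{DH} E.~Dudek and K.~Holly. Nonlinear orthogonal projection. \emph{Annales Polonici Mathematici}, 59:1--31, 1994.

\bibitem{Federer} H.~Federer. Curvature measures. \emph{Transactions of the American Mathematical Society}, 93:418--491, 1959.

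\bibitem{LS} L.~Lai and M.~Song. On the diameter of subgradient sequences in o-minimal structures. arXiv:2511.06868, 2025.

\bibitem{Lawler} G.~F.~Lawler. A self-avoiding random walk. \emph{Duke Mathematical Journal}, 47:655--693, 1980.

\bibitem{LeSt} G.~Leobacher and A.~Steinicke. Existence, uniqueness and regularity of the projection onto differentiable manifolds. \emph{Annals of Global Analysis and Geometry}, 60:559--587, 2021.

\end{thebibliography}

\end{document}
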